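# No Free Lunch and Nothing More: The Joint Performance of Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The "no free lunch" (NFL) theorem fixes the distribution of an optimization algorithm's performance over all cost functions. It leaves open how the performances of several algorithms on the *same* function can be related. We show that when performance is measured on the last $k$ of $m$ evaluations and $k/m\to0$, there is asymptotically no further restriction. Every joint distribution with the NFL marginals is approached by deterministic algorithms that never communicate. The condition $k/m\to0$ is sharp, and for a fixed target the error is polynomially small in $m$. As a consequence, any prescribed differences between the histograms of entire runs can be made to hold on almost all cost functions. In particular, one algorithm can strictly beat another almost everywhere. We also prove that the best cost found admits no "head-to-head" minimax distinctions between deterministic algorithms, as Wolpert and Macready suggested.

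## 1 Introduction

Optimization algorithms are usually compared by running them on the same problems and recording which does better. The outcome of such a comparison depends on the joint distribution of their performances. The NFL theorem of Wolpert and Macready [WM97] determines the marginals of that distribution when all cost functions are equally likely.

A stated aim of [WM97] was broader: to find the *a priori* restrictions on the pattern of performance of one or more algorithms across all problems. Are there restrictions other than NFL? Can one algorithm beat another on almost every function? Must two algorithms that see the same function tend to succeed together? Does the answer depend on how performance is measured?

Section 6 of [WM97] shows, with a three-point example, that the joint distribution for two algorithms need not be symmetric. It leaves open how large the asymmetry can be, and whether minimax distinctions occur for the best cost found. Later work characterized the function classes and priors for which NFL holds [SVW01, IT04]; see [McD19] for a survey. Comparative measures are known to escape NFL in multiobjective optimization [CK03]. On functions with a single optimum, shifting a fixed enumeration by one place almost always finds the optimum one step sooner (compare [RS95, IKL+11]). Under the uniform prior, however, two fixed enumerations always have a symmetric joint distribution of histograms. In 2020 Wolpert still listed the "covariational" behavior of algorithms as a subject for future research [Wol20].

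There is good reason to expect further restrictions. An algorithm cannot predict or influence the next cost it sees. Two algorithms that choose the same point get equal costs, and two that choose different fixed points get independent costs. It is hard to imagine how they could arrange, for example, that their $m$th costs nearly always differ by exactly one modulo the number of cost values.

Our main result is that they can arrange this, and any other dependence as well. After fixing notation in Section 2, we state the result in Section 3, together with a lower bound that identifies its exact range of validity. Section 4 presents the mechanism, a theorem about players who each select a random variable they have not looked at.

Section 5 applies the mechanism to entire runs. It also gives a version that needs no prior, in which each algorithm taken alone is pure random search. Section 6 considers what can be done against a given opponent, settles the minimax question for the best cost found, and proves two restrictions that do hold for entire runs. We conclude in Section 7. Proofs are in the appendices.

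The algorithms we construct are not proposed for practical use. They serve to determine what can be deduced about a comparison of algorithms from the black-box model alone.

## 2 Preliminaries

We use the model of [WM97]. The search space $\mathcal X$ and the set of costs $\mathcal Y\subset\mathbb R$ are finite, with $|\mathcal Y|\ge2$. A cost function is a map $f:\mathcal X\to\mathcal Y$. A deterministic algorithm chooses each new point, never a repeated one, from the points and costs it has seen. A stochastic algorithm may also use a random seed independent of $f$. Several algorithms may share a seed, but none ever sees another's sample.

Write $d_m^y(a)$ for the sequence of the first $m$ costs seen by $a$. Write $\vec c_m(a)$ for their histogram, $S_m(a)$ for their sum, and $M_m(a)$ for their minimum. Unless stated otherwise $f$ is uniform on $\mathcal Y^{\mathcal X}$, so for deterministic algorithms a probability is a fraction of all cost functions.

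We use NFL in the following form. *If the values $f(x)$ are independent with common distribution $\beta$, then so are the entries of $d_m^y(a)$, for every $a$.* This holds because, given the seed, a sequence of costs determines the points at which they were seen.

A *performance measure with window $k$* is a function $\Phi:\mathcal Y^k\to\mathbb R$. Its value on the last $k$ entries of $d_m^y(a)$ is denoted $\Phi(a)$. The best and the mean cost among the final generation of new points in an evolutionary algorithm are examples. Whatever $a$ is, $\Phi(a)$ is distributed as $\Phi$ of a uniform element of $\mathcal Y^k$. We call this the *NFL distribution* of $\Phi$.

A distribution $\mu$ on $\mathbb R^r$ is *admissible* for $\Phi_1,\dots,\Phi_r$ if its $i$th marginal is the NFL distribution of $\Phi_i$ for every $i$. NFL says exactly that the distribution of $(\Phi_1(a_1),\dots,\Phi_r(a_r))$ is always admissible.

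We compare distributions by total variation distance, or by *Kolmogorov distance*, the largest difference between their joint cumulative distribution functions.

## 3 The converse theorems

Our main result is that admissibility is asymptotically sufficient as well as necessary.

**Theorem 1** *For every $r$ and $\epsilon>0$ there is an $N=N(r,\epsilon)$ with the following property. Take any $\mathcal Y$, any performance measures $\Phi_1,\dots,\Phi_r$ with window $k$, and any admissible $\mu$. If $Nk\le m\le|\mathcal X|$, there are deterministic algorithms $a_1,\dots,a_r$ for which the distribution of*

$$(\Phi_1(a_1),\dots,\Phi_r(a_r))$$

*is within Kolmogorov distance $\epsilon$ of $\mu$. The algorithms all visit the same fixed set of $m$ points.*

The constant $N$ does not depend on the costs, the window, the measures or the target. When these are fixed, one can prescribe the joint distribution of the costs themselves, with polynomially small error.

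**Theorem 2** *Fix $\mathcal Y$, $k$, $r$, and a distribution $\mu$ on $(\mathcal Y^k)^r$ whose $r$ marginals are uniform. There is a $\gamma>0$ such that, for all large $m$ and $|\mathcal X|\ge m$, there are $r$ deterministic algorithms whose last $k$ costs have a joint distribution within total variation distance $m^{-\gamma}$ of $\mu$.*

Both theorems are proven in Appendix C. The next result, proven in Appendix D, shows that the window must be short relative to the run, and that in general the error cannot decay faster than polynomially.

**Theorem 3** *Let $\mathcal Y=\{-1,1\}$, let $k\le m$ be odd, and let $\Phi$ be the median of the last $k$ costs. For any two algorithms, with or without a shared seed,*

$$P\big(\Phi(a_1)=\Phi(a_2)=-1\big)\ \ge\ \frac18\sqrt{\frac km}.$$

The admissible distribution under which the medians are always opposite gives this event probability zero. For even $k$ one can use the last $k-1$ costs. Together with Theorem 1 this gives an exact threshold: **all admissible distributions are asymptotically attainable with window $k=k(m)$ if and only if $k/m\to0$.**

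### 3.1 Implications of the converse theorems

Take $k=1$ and $\mathcal Y=\{1,\dots,q\}$, and let the second cost equal the first plus one, modulo $q$. Both marginals are uniform. So there are two algorithms such that the first has the lower $m$th cost on nearly a fraction $1-1/q$ of all functions. Neither has any information about the cost of its $m$th point when it chooses that point.

Similarly, there are $q$ algorithms whose $m$th costs are all different on nearly every function, so that exactly one of them is at a global minimum. For $q$ independent guesses, the chance that any is at a global minimum is only about $1-1/e$ when $q$ is large.

More generally, fix $\mathcal Y$, $k$ and $r$, and consider any non-strict inequality between continuous functions of the joint distribution. Covariances, win probabilities and expected ranks are such functions. If the inequality holds for all algorithms and all run lengths, then by Theorem 2 it holds for every distribution with the NFL marginals. It is therefore a consequence of NFL alone.

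## 4 A selection game behind the theorems

Let $\mathcal Z$ be a finite set and $\mu$ any distribution on $\mathcal Z^r$, with marginals $\mu_1,\dots,\mu_r$. Consider finitely many *cells*, each owned by one of $r$ *selectors*. The contents of the cells are independent, and a cell owned by selector $i$ has content distributed as $\mu_i$.

A selector may read any cells, one at a time, in an order that depends on what it has read. It finishes either by *naming* one of its own cells that it has not read, or by *abstaining*. Its outcome is the content of the named cell, or $\perp$ if it abstains. A *team* consists of the cells and the $r$ selectors, who may share a seed with finitely many values but do not communicate. The vector of outcomes is the team's *pattern*.

Since a named cell is unread, a selector $i$ that never abstains has an outcome distributed as $\mu_i$. Up to an arbitrarily small error, nothing else is forced.

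**Theorem 4** *For every $\mu$ and $0<\epsilon\le1/2$ there is a team whose selectors never abstain and for which*

$$P(\text{pattern}=z)\ge(1-\epsilon)\,\mu(z)\qquad\text{for all }z\in\mathcal Z^r.$$

*It needs at most $\epsilon^{-C}$ cells, where $C$ depends only on $\mu$.*

Existence is proven in Appendix A, and the bound on the number of cells in Appendix B.

Abstention is the main tool in the proof. We start from a team in which only one selector at a time names a cell. From two copies of a team we then build a new one in which two chosen partial patterns are partly replaced by their union. The relative weights of all other patterns are *exactly* unchanged. Repeating this operation assembles $\mu$ one atom at a time. The price is that everyone usually abstains. But a selector who abstains can read every cell and discover whether the others abstained too, so the team can discard those trials without communicating.

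The game is related to Levine's hat puzzle [BFG+14, AFKK22]. There each player wears a stack of random black and white hats, sees only the other stacks, and must point to a black hat in their own. Two players can both succeed with probability at most $0.362$ [BFG+14]. Suppose instead that players may inspect some of their own hats before pointing to an uninspected one. Each still succeeds with probability exactly $1/2$. Yet Theorem 4 shows that any number of players can then *all* succeed with probability arbitrarily close to $1/2$.

## 5 Applications of the selection game

### 5.1 Histograms of entire runs

Most performance measures in use depend on the histogram of the entire run. Theorem 4 also controls these, because an algorithm can use the named cell as the part of the search space that it leaves out.

**Theorem 5** *Let $\vec v_1,\dots,\vec v_r\in\mathbb Z^{\mathcal Y}$ each have entries summing to zero, and let $\epsilon>0$. There is an $L$ such that, whenever $|\mathcal X|\ge2L$, there are deterministic algorithms satisfying*

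$$\vec c_m(a_i)-\vec c_m(a_j)=\vec v_i-\vec v_j\qquad\text{for all }i,j\text{ and all }L\le m\le|\mathcal X|-L \tag{1}$$

*on a fraction at least $1-\epsilon$ of all cost functions.*

The proof is in Appendix E. For example, on 99% of all functions the costs seen by $a_1$ can be exactly those seen by $a_2$, except that a thousand copies of the worst cost have been replaced by the best. This lead persists from step $L$ until the search space is almost exhausted. On those functions $a_1$ wins under every measure of the histogram that strictly improves when a cost is lowered. The compensation required by NFL falls entirely on the remaining 1%.

This answers the question in [WM97] of how large head-to-head asymmetries can be. The joint distribution of two histograms can be at total variation distance arbitrarily close to 1 from its transpose. Likewise, $r$ algorithms can finish in the same strict order on almost all functions.

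### 5.2 $P(f)$-independent results

Call a stochastic algorithm a *random search* if, on every $f$, it visits $\mathcal X$ in uniformly random order. Let $\beta_f$ be the distribution of $f(x)$ for a uniform point $x$. In the following theorem $f$ is fixed, and probabilities refer only to the seed.

**Theorem 6** *Fix $\mathcal Y$, $r$ and $\epsilon>0$.*

*i) Fix $k$, and let $\mu_\beta$ be a distribution on $(\mathcal Y^k)^r$ that depends continuously on $\beta$ and has all $r$ marginals equal to $\beta^{\otimes k}$. For all large $m$ and $|\mathcal X|\ge m$, there are $r$ random searches with a shared seed such that, for every $f$, the joint distribution of their last $k$ costs is within total variation distance $\epsilon$ of $\mu_{\beta_f}$.*

*ii) Fix $\delta>0$ and $\vec v_1,\dots,\vec v_r$ as in Theorem 5. There is an $L$ such that, for all large $|\mathcal X|$, there are $r$ random searches with a shared seed that satisfy (1) with probability at least $1-\epsilon$ on every $f$ with $\min_y\beta_f(y)\ge\delta$.*

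This too is proven in Appendix E. Under any prior invariant under permutations of $\mathcal X$, an algorithm's costs, given $\beta_f$, are a sample without replacement from the values of $f$. Part (i) thus extends the converse, for algorithms with a shared seed, to the priors of [SVW01, IT04].

Part (ii) says that random search can beat random search, with probability 99%, on every function in which each cost is reasonably common. No test applied to either algorithm alone would find anything unusual.

## 6 Minimax distinctions and the remaining restrictions

The algorithms above are designed together. If the opponent is given in advance, one cannot prescribe the joint distribution, but one can still win almost everywhere.

**Theorem 7** *Fix $\mathcal Y$, $\epsilon>0$, and a positive function $g(m)=o(\sqrt m)$. For all large $m$, all $|\mathcal X|\ge m^2$ and every deterministic algorithm $b$, there is a deterministic algorithm $a$ with*

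$$P\big(S_m(a)\le S_m(b)-g(m)\big)\ge1-\epsilon .$$

The proof, in Appendix F, uses the classical effect of optional stopping on a significance test [Rob52].

The margin cannot be raised to a constant multiple of $\sqrt m$ for any pair of algorithms. The two totals have the same distribution, so the probability in the theorem is at most $1-P(t-g<S_m(b)\le t)$ for every $t$. For such a margin the central limit theorem keeps this away from 1 when $t$ is the mean.

A random search with a *private* seed is immune. Given $\beta_f$, its sample and that of any opponent are independent and identically distributed, so it wins exactly as often as it loses.

We now turn to the best cost found. In the terminology of [WM97], two algorithms have a *head-to-head minimax distinction* if some difference between their performances occurs on one function while the opposite difference occurs on none. It was suggested there that this might never happen for $M_m$. That is correct.

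**Theorem 8** *Let $a_1,a_2$ be deterministic algorithms, and let $m\le|\mathcal X|$.*

*i) If $(M_m(a_1),M_m(a_2))=(y,y')$ on some function, then it equals $(y',y)$ on some function.*

*ii) $P\big(M_m(a_1)<M_m(a_2)\big)<1/2$.*

Total cost also obeys a restriction that does not follow from its NFL distribution.

**Theorem 9** *Let $V_i$ be the set of the first $m$ points visited by $a_i$. For any two algorithms,*

$$\operatorname{Corr}\big(S_m(a_1),S_m(a_2)\big)\ \ge\ \frac{E|V_1\cap V_2|}{E|V_1\cup V_2|}\ \ge\ 0 .$$

Both results are proven in Appendix G. The totals over a window of length $o(m)$ can be coupled at will, whereas the totals over entire runs cannot even be negatively correlated.

## 7 Conclusions

For performance measured on a vanishing fraction of a run, NFL is a complete account of the *a priori* restrictions on several algorithms. For a fixed positive fraction it is not. Even for entire runs, NFL allows any fixed differences between histograms to hold on almost all functions. The best cost found is more rigid: it admits no minimax distinctions between deterministic algorithms, and no algorithm wins under it on a majority of functions.

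Several problems remain. The exponent that our proof gives in Theorem 2 is small, and we do not know whether the order $m^{-1/2}$ in Theorem 3 is always attainable. We have not characterized the attainable distributions when $k/m$ tends to a positive constant. Finally, it would be useful to know how much of this dependence arises, without being designed, when practical algorithms are compared using common random numbers.

## A Proof of the selection theorem

The *support* of a pattern is the set of selectors that do not abstain. A pattern is *void* if its support is empty. For patterns $u,w$ with disjoint supports, $u+w$ denotes the pattern that agrees with each on its support and is $\perp$ elsewhere. Write $[u]$ for the unit mass at $u$.

A team *realizes* a measure $\nu$ on nonvoid patterns if, for some $\lambda>0$, every nonvoid pattern $z$ has probability $\lambda\nu(z)$.

Copies of a team have disjoint cells and independent seeds. A selector that has read all the cells of a copy can simulate every selector on it, and so knows its pattern.

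**Lemma 1 (repetition)** *Given $t$ copies of a team, there is a team on their cells whose pattern is that of the first nonvoid copy, and is void if there is none.*

**Proof:** Each selector runs on the first copy. If it names a cell, it keeps that choice. Otherwise it reads the whole copy. It abstains if that copy's pattern is nonvoid, and moves on to the next copy if it is void. ∎

**Lemma 2 (merging)** *Suppose a team realizes $\nu$. Let $u,w$ be nonvoid patterns with disjoint supports, and let $0<\alpha\le\min(\nu(u),\nu(w))$. Then some team with twice as many cells realizes*

$$\nu+\frac\alpha2\big([u+w]-[u]-[w]\big).$$

**Proof:** By adding biased coins to the seed, choose events $U\subseteq\{\text{pattern}=u\}$ and $W\subseteq\{\text{pattern}=w\}$, each of probability $\lambda\alpha$. Take two copies of the team.

A selector outside the support of $w$ first runs on copy 2.

* If it names a cell there, it reads all of copy 1. It keeps its choice if copy 1 is in $U$, and abstains otherwise.
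* If it abstains there, it reads all of copy 2. If copy 2 is in $W$, it runs on copy 1, which it has not yet touched, and adopts the result. Otherwise it abstains.

A selector in the support of $w$ is outside the support of $u$. It follows the same rule with the copies exchanged and with $U$ and $W$ exchanged. In no case has a selector read the cell it finally names.

A selector of the first kind abstains on copy 2 whenever that copy is in $W$. One of the second kind abstains on copy 1 whenever that copy is in $U$. The new pattern is therefore as follows.

| | copy 2 in $W$ | copy 2 not in $W$ |
|---|---|---|
| **copy 1 in $U$** | $u+w$ | pattern of copy 2 |
| **copy 1 not in $U$** | pattern of copy 1 | void |

By independence, its distribution on nonvoid patterns is

$$\lambda^2\alpha^2[u+w]+\lambda^2\alpha\big(\nu-\alpha[w]\big)+\lambda^2\alpha\big(\nu-\alpha[u]\big).$$

This is $2\lambda^2\alpha$ times the required measure. ∎

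Apply the lemma with $\alpha,\alpha/2,\dots,\alpha/2^{j-1}$ in turn. With $\theta=1-2^{-j}$, the result realizes

$$\nu+\theta\alpha\big([u+w]-[u]-[w]\big). \tag{2}$$

We now assemble $\mu$. For $z\in\mathcal Z^r$, let $z_I$ be the pattern that agrees with $z$ on $I$ and is $\perp$ elsewhere. Start with one cell per selector. The seed picks a selector uniformly, that selector names its cell, and the others abstain. This team realizes

$$\nu_0=\sum_z\mu(z)\sum_{i=1}^r[z_{\{i\}}].$$

For each $z$ with $\mu(z)>0$, and for $i=2,\dots,r$ in turn, apply (2) with

$$u=z_{\{1,\dots,i-1\}},\qquad w=z_{\{i\}},\qquad\alpha=\theta^{i-2}\mu(z).$$

The required mass is always available. The operations for $z$ use only the term of $\nu_0$ indexed by $z$ and mass created by earlier operations for $z$.

Put $\eta=1-\theta^{r-1}\le r(1-\theta)$. The final measure is at least $(1-\eta)\mu$. Its total mass is

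$$r-(\theta+\dots+\theta^{r-1})\le1+(r-1)\eta .$$

So, conditional on being nonvoid, the pattern has a distribution that is at least

$$\frac{1-\eta}{1+(r-1)\eta}\,\mu\ \ge\ (1-r\eta)\,\mu .$$

Choose $\theta$ with $1-\theta\le\epsilon/(2r^2)$, so that $r\eta\le\epsilon/2$. Use Lemma 1 to bring the probability of the void pattern below $\epsilon/2$. Finally, give each selector a spare cell, which it names instead of abstaining. This proves Theorem 4 apart from the bound on the number of cells.

## B Proof of the polynomial bound

We give a more economical construction of (2). It adapts the decomposition of a product of two chains into hooks [BTK51]. The extra requirement here is that each selector must find its place on a hook without reading the cell it will name.

Fix $\nu,u,w,\alpha$ as in Lemma 2, and put $\nu'=\nu-\alpha[u]-\alpha[w]$. Put $e_i=1$ if selector $i$ is in the support of $w$, and $e_i=0$ otherwise.

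An *$\ell$-ladder* is a team together with a *level* $h\in\{0,\frac12,1,\dots,\ell\}$. The level is a function of the cells and seed, defined exactly when the pattern is nonvoid. For some $\lambda>0$ we require the following.

i) For $j=1,\dots,\ell$ and nonvoid $z$, $P(h=j-\frac12,\ \text{pattern}=z)=\lambda\nu'(z)$.

ii) For $j=0,\dots,\ell$, $P(h=j)=\lambda\alpha$. On this event the pattern is $w$ if $j=0$, is $u$ if $j=\ell$, and is $u+w$ otherwise.

iii) A selector $i$ that names a cell can compute its *floor* $\varphi$ without reading that cell. The floor is $h+\frac12$ if $h$ is not an integer, and $h+e_i$ if it is.

Summing over levels shows that an $\ell$-ladder realizes (2) with $\theta=1-1/\ell$. A team realizing $\nu$ is a 1-ladder: put $h=0$ on $W$, $h=1$ on $U$, and $h=\frac12$ on the other nonvoid outcomes. Every floor is then 1.

**Lemma 3** *Given an $\ell$-ladder and an integer $1\le s\le\ell$, there is a $2s$-ladder with twice as many cells and with constant $\lambda'=(\ell-s+1)\alpha\lambda^2$.*

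**Proof:** Take two copies, with levels $h_1,h_2$. Selector $i$ runs on both, leaving any named cells unread, and obtains floors $\varphi_1,\varphi_2$ where they are defined. It is to keep its choice in copy 1 if it made one and

$$h_2\text{ is an integer},\qquad h_2\le\ell-s,\qquad\ell-s<\varphi_1+h_2\le\ell. \tag{3}$$

It is to keep its choice in copy 2 if it made one and

$$h_1\text{ is an integer},\qquad h_1\ge s,\qquad\ell<h_1+\varphi_2\le\ell+s. \tag{4}$$

Otherwise it abstains.

We first check that this rule can be followed. If the selector named a cell in only one copy, it reads all of the other copy and tests the relevant condition. Suppose it named cells in both. By (iii), condition (3) implies $\varphi_1+\varphi_2\le\ell+e_i$, while (4) implies $\varphi_1+\varphi_2>\ell+e_i$. The two floors therefore rule out one of its choices. It reads all of the corresponding copy and then tests the condition for the other choice.

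Next we find the pattern. For integers $0\le j<j'\le\ell$, consider keeping in one copy only the selectors with $j<\varphi\le j'$. This leaves the pattern unchanged when $j<h<j'$. It gives $w$ when $h=j$, gives $u$ when $h=j'$, and gives the void pattern otherwise.

Hence the new pattern is nonvoid exactly when $(h_1,h_2)$ lies on one of the disjoint hooks

$$\{h_2=b,\ \ell-b-s\le h_1\le\ell-b\}\ \cup\ \{h_1=\ell-b,\ b\le h_2\le b+s\},\qquad b=0,\dots,\ell-s.$$

Define the new level by $h'=h_1+h_2-\ell+s$. It takes each value in $\{0,\frac12,\dots,2s\}$ once along each hook. The pattern is:

* $w$ at $h'=0$;
* that of copy 1 for $0<h'<s$;
* $u+w$ at the corner $h'=s$, with $u$ from copy 1 and $w$ from copy 2;
* that of copy 2 for $s<h'<2s$;
* $u$ at $h'=2s$.

On each arm the other copy is at a fixed integer level, which has probability $\lambda\alpha$. There are $\ell-s+1$ hooks, so (i) and (ii) hold with the stated $\lambda'$. The new floor is $\varphi_1+h_2-\ell+s$ under (3) and $h_1+\varphi_2-\ell+s$ under (4). The selector knows it in either case, which gives (iii). ∎

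Every measure arising in the assembly of Appendix A gives mass 1 to the patterns whose support contains a given selector. This is true of $\nu_0$ and is preserved by (2). Its total mass thus lies in $[1,r]$, and a ladder is nonvoid with probability between $\lambda\ell$ and $r\lambda\ell$.

Suppose this probability is at least $1/2$, as it is for the initial team. Then $\lambda\ell\ge1/(2r)$. Apply Lemma 3 with $s=\lceil2\ell/3\rceil$. The new ladder is nonvoid with probability at least

$$2s\lambda'\ \ge\ \frac{4\ell}3\cdot\frac\ell3\,\alpha\lambda^2\ \ge\ \frac{\alpha}{9r^2}.$$

Lemma 1 with $t=\lceil9r^2/\alpha\rceil$ restores the probability to at least $1/2$. It preserves the ladder properties, with level and floors taken from the first nonvoid copy. We have multiplied $\ell$ by at least $4/3$ and the number of cells by $2t$.

Continue until $\ell\ge2r^2/\epsilon$, and use this construction of (2) throughout Appendix A. The final $\ell$ is the same each time. For fixed $\mu$ there is a fixed number of applications of (2), each taking $O(\log(1/\epsilon))$ steps. Since $\theta\ge1/2$, every $\alpha$ is at least $2^{-r}$ times the least positive mass of $\mu$. So each step multiplies the number of cells by a bounded factor. The final repetition costs a factor $O(\log(1/\epsilon))$. The total is at most $\epsilon^{-C}$, which completes the proof of Theorem 4.

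## C Proofs of the converse theorems

A team that never abstains is turned into algorithms as follows. Represent the cells by disjoint blocks of $k$ points. Reading a cell means evaluating its block in a fixed order. Algorithm $a_i$ first evaluates any auxiliary points, including enough padding to bring the total to $m$. It then follows selector $i$, evaluates the remaining unnamed blocks, and evaluates the named block last.

The seed can be removed. The team's pattern distribution is a mixture of those of seedless teams on the same cells. By Carathéodory's theorem, $|\mathcal Z|^r$ of them suffice. The costs at $s$ auxiliary points form a uniform variable with at least $2^s$ values. Using it to choose the seedless team reproduces the mixture within total variation distance $|\mathcal Z|^r2^{-s}$.

**Proof of Theorem 2:** Take $\mathcal Z=\mathcal Y^k$, and let the content of a cell be its sequence of costs. By Theorem 4, error $2\epsilon$ requires at most $k\epsilon^{-C}+O(\log(1/\epsilon))$ points. Take $\epsilon$ to be a sufficiently small negative power of $m$. ∎

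**Proof of Theorem 1:** Put $q=\lceil4r/\epsilon\rceil$ and $\mathcal Z=\{1,\dots,q\}$. The distributions on $\mathcal Z^r$ with uniform marginals form a compact set. By Theorem 4 there is a finite list of teams, all with uniform cell contents, such that each of these distributions is within total variation distance $\epsilon/4$ of the pattern distribution of a listed team. The largest number $n$ of cells in a listed team depends only on $r$ and $\epsilon$.

Let $F_i$ be the cumulative distribution function of the NFL distribution of $\Phi_i$. We use the distributional transform [Rüs09],

$$T_i(y,\xi)=F_i(y-)+\xi\,\big(F_i(y)-F_i(y-)\big).$$

Suppose $Y_i$ has distribution $F_i$ and $\xi$ is independent and uniform on $(0,1)$. Then $T_i(Y_i,\xi)$ is uniform on $(0,1)$. Almost surely, it is at most $F_i(t)$ exactly when $Y_i\le t$. Thus $Z_i=\lceil qT_i(Y_i,\xi)\rceil$ is uniform on $\mathcal Z$, and with $j_i=\lfloor qF_i(t_i)\rfloor$,

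$$\{Z_i\le j_i\}\subseteq\{Y_i\le t_i\}\subseteq\{Z_i\le j_i+1\}. \tag{5}$$

Draw $(Y_1,\dots,Y_r)$ from $\mu$, and choose a listed team approximating the resulting distribution of $(Z_1,\dots,Z_r)$. Give each of its cells an independent $\xi$. Let the content of a cell owned by $i$ be $\lceil qT_i(y,\xi)\rceil$, where $y$ is the value of $\Phi_i$ on its block. A selector ignores a cell's $\xi$ until it reads that cell.

Relation (5) also holds for $\Phi_i(a_i)$ and the content of the cell named by $i$, and that content is uniform. So both for the target and for the algorithms, the joint distribution function at $(t_1,\dots,t_r)$ exceeds that of the discretized vector at $(j_1,\dots,j_r)$ by an amount in $[0,r/q]$. The Kolmogorov distance is therefore at most $\epsilon/4+r/q\le\epsilon/2$.

To make the algorithms deterministic, remove the seed as above. Replace each $\xi$ by the midpoint of one of $|\mathcal Y|^s$ equal subintervals of $(0,1)$, chosen by the costs at $s$ further auxiliary points. Given its block, a cell's content is a step function of $\xi$ with fewer than $q$ jumps. Rounding $\xi$ thus changes it with probability at most $q2^{-s}$. Choose $s=s(r,\epsilon)$ with $(nq+q^r)2^{-s}\le\epsilon/2$. At most $nk+(n+1)s$ points are needed, so $N=n+(n+1)s$ suffices. ∎

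## D Proof of the lower bound

By conditioning on the seed, assume that the algorithms are deterministic. Let the values of $f$ be independent signs with mean $t\in(-1,1)$, and let $G(t)$ be the expected median of $k$ such signs. By NFL, each $\Phi(a_i)$ has mean $G(t)$.

Let $V$ be the set of points visited by at least one algorithm, so that $|V|\le2m$. Running one algorithm and then the other, without repeating evaluations, is a single decision tree. Each leaf determines both medians and has probability $\prod_{x\in V}(1+tf(x))/2$. Hence, with $E$ referring to uniform $f$,

$$2G(t)=E\Big[\big(\Phi(a_1)+\Phi(a_2)\big)\prod_{x\in V}\big(1+tf(x)\big)\Big]. \tag{6}$$

Both sides are polynomials in $t$, so (6) holds for complex $t$ too.

Write $k=2j+1$. A given sign decides the median exactly when the other $2j$ are tied. Therefore $G(0)=0$ and

$$G'(t)=\kappa(1-t^2)^j,\qquad\kappa=k\binom{2j}{j}4^{-j}\ge\sqrt{k/2}.$$

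The inequality is immediate for $j=0$. For $j\ge1$ it follows from $\binom{2j}j4^{-j}\ge1/(2\sqrt j)$.

Take $t=\sqrt{-1}/\sqrt m$. Integrating along the imaginary axis gives $|G(t)|\ge\kappa/\sqrt m$. The product in (6) has modulus at most $(1+1/m)^m\le e$. It follows that

$$P\big(\Phi(a_1)=\Phi(a_2)\big)\ge\frac{\kappa}{e\sqrt m}.$$

Both medians are uniform signs, so the two ways of agreeing are equally likely. Since $2\sqrt2\,e<8$, Theorem 3 follows.

## E Proofs for histograms and random search

**Proof of Theorem 5:** For later use, let the values of $f$ be independent with any distribution $\beta$ of full support. Let $H$ be the histogram of $k$ such values. For a fixed integer vector $\vec v$ with sum zero, we claim that the total variation distance between $H$ and $H-\vec v$ tends to zero as $k\to\infty$.

By the triangle inequality it suffices to treat a vector that moves one count between two costs $y$ and $y'$. Condition on the other counts. Then $H_y$ is binomial with $H_y+H_{y'}$ trials. A binomial distribution is unimodal, so its distance from its unit shift equals its largest atom. The number of trials tends to infinity in probability, and the claim follows.

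For large $k$, maximal couplings therefore give variables $H_1,\dots,H_r$, each distributed as $H$, such that $H_i=H-\vec v_i$ for all $i$ with probability at least $1-\epsilon/3$. Apply Theorem 4 to their joint distribution, with error $\epsilon/3$. The cells are blocks of $k$ points, and the content of a cell is its histogram. For uniform $\beta$, remove the seed as in Appendix C, with a further error $\epsilon/3$.

Enumerate $\mathcal X$ so that the blocks and auxiliary points are $x_1,\dots,x_L$. Algorithm $a_i$ evaluates the auxiliary points, follows selector $i$, and evaluates the other unnamed blocks. It then continues with $x_{L+1},x_{L+2},\dots$, leaving its named block until the very end.

For $L\le m\le|\mathcal X|-k$, it has visited exactly $x_1,\dots,x_{m+k}$ minus its named block. So $\vec c_m(a_i)-\vec c_m(a_j)$ is the histogram of $j$'s named block minus that of $i$'s. With probability at least $1-\epsilon$ this equals $\vec v_i-\vec v_j$ for all $i,j$. ∎

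**Proof of Theorem 6:** Let $B$ be the set of all distributions on $\mathcal Y$ in part (i), and the set of those with every mass at least $\delta$ in part (ii). First suppose that the values of $f$ are independent with an unknown distribution $\beta\in B$.

For each $\beta_0\in B$, Theorem 4 and the constructions above give algorithms with a shared seed whose error is less than $\epsilon/3$ when $\beta=\beta_0$. Here error means the distance from $\mu_\beta$ in part (i). In part (ii) it means the probability that the named histograms do not have the required differences. The error depends on finitely many values of $f$ and is continuous in $\beta$. It thus remains below $\epsilon/3$ on a neighborhood of $\beta_0$.

Finitely many such neighborhoods cover $B$. By the Lebesgue number lemma, there is a $\rho>0$ such that the intersection of $B$ with any ball of radius $\rho$ lies in one of them.

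Let all the algorithms begin with a common pilot sample. Take it large enough that its empirical distribution is within $\rho$ of $\beta$ with probability at least $1-\epsilon/3$, uniformly in $\beta$. They choose a neighborhood containing all members of $B$ within $\rho$ of the estimate, and run the corresponding construction on fresh points. The total error is at most $2\epsilon/3$. Padding can be arranged so that the outcome depends only on the costs at a fixed set of $L$ points, where $L$ is independent of $m$ and $\mathcal X$.

Now fix $f$. Add to the seed a uniform permutation $\pi$ of $\mathcal X$, and run these algorithms on $f\circ\pi$. Given an algorithm's past, the image under $\pi$ of its next point is uniform among the points it has not visited. Each algorithm is therefore a random search.

The $L$ relevant costs form a sample without replacement from the values of $f$. Their distribution is within total variation distance $L^2/|\mathcal X|$ of $\beta_f^{\otimes L}$. For $|\mathcal X|\ge3L^2/\epsilon$ the total error is at most $\epsilon$. ∎

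## F Proof for a given opponent

Shift and scale the costs so that a uniform cost has mean 0 and variance 1. This changes $g$ only by a constant factor. Choose $C\ge1$ with $C^{-2}\le\epsilon/4$.

Let $R_t$ be the sum of $t$ independent uniform costs. By the law of the iterated logarithm for Brownian motion and Donsker's theorem, there is an integer $D$ such that, for all large $n$,

$$P\big(R_t\le-2C\sqrt t\ \text{ for some }n\le t\le Dn\big)\ge1-\epsilon/4 .$$

Take $n=\lceil g(m)^2+\sqrt m\,\rceil$ and $K=Dn=o(m)$.

Let the seed consist of $K$ independent uniform points of $\mathcal X$. Algorithm $a$ evaluates them in turn. It stops at the first $\tau\in[n,K]$ at which their total cost is at most $-2C\sqrt\tau$, or at $\tau=K$ if there is no such time. It then runs $b$ from the beginning for $m-\tau$ steps. If this would repeat a point, it continues arbitrarily.

The probability that a seed point repeats an earlier one, or lies among the $m$ points visited by $b$, is at most $K(K+m)/|\mathcal X|=o(1)$. For the analysis, replace the costs of such seed points by independent uniform costs. The $K$ seed costs are then independent and uniform, and independent of $d_m^y(b)$. Write $R_t$ for their partial sums, and define $\tau$ from them. Outside the exceptional event,

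$$S_m(b)-S_m(a)=(\text{sum of the last }\tau\text{ costs of }b)-R_\tau .$$

Given $\tau$, the first term has mean 0 and variance $\tau$. By Chebyshev's inequality it is at least $-C\sqrt\tau$ with probability at least $1-\epsilon/4$. Thus, with probability at least $1-\epsilon/2-o(1)$, the difference is at least $C\sqrt\tau\ge g(m)$. Some fixed value of the seed does at least as well, which proves Theorem 7.

## G Proofs of the restrictions on entire runs

**Proof of Theorem 8:** A *leaf* of an algorithm is an unordered set of $m$ pairs $(x,f(x))$ that it sees on some function. A leaf determines the order in which the algorithm visits its points. So the leaves of each algorithm correspond bijectively to the sequences in $\mathcal Y^m$. In particular, $a_1$ and $a_2$ have equally many leaves with any given minimum.

For (i), we may assume by symmetry that $y<y'$. Consider a function giving $(y,y')$. The leaf of $a_2$ on this function has minimum $y'$. It is not a leaf of $a_1$, since otherwise $a_1$ would see that same leaf on this function.

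By the equality of counts, $a_1$ has a leaf with minimum $y'$ that is not a leaf of $a_2$. Extend it to a function by giving every other point the cost $y$. On this function $a_1$ has minimum $y'$. Algorithm $a_2$ must visit a point outside the leaf, since otherwise it would share the leaf. Its minimum is therefore $y$.

For (ii), run $a_2$, and then evaluate the new points visited by $a_1$. Continue with fresh points, adding dummy points to $\mathcal X$ if necessary, until there are $2m$ costs. By NFL these are independent and uniform. If $M_m(a_1)<M_m(a_2)$, the last $m$ costs have a strictly smaller minimum than the first $m$. The reverse inequality is equally likely and a tie has positive probability, so this event has probability less than $1/2$. ∎

**Proof of Theorem 9:** Normalize the costs to mean 0 and variance 1. Put $S_i=S_m(a_i)$, $V=V_1\cup V_2$ and $T=\sum_{x\in V}f(x)$.

Reveal the costs by running $a_1$ and then $a_2$, without repeats. The partial sums form a martingale whose increments have conditional variance 1. It equals $S_1$ at time $m$, and $T$ at the bounded stopping time $|V|$. Hence $E(T^2)=E|V|$ and $E(TS_1)=m$. Revealing the costs in the opposite order gives $E(TS_2)=m$.

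Let $\rho$ be the correlation of $S_1$ and $S_2$. By the Cauchy–Schwarz inequality,

$$4m^2=\big(E[T(S_1+S_2)]\big)^2\le E|V|\cdot2m(1+\rho).$$

Therefore $\rho\ge(2m-E|V|)/E|V|$. Since $2m-|V|=|V_1\cap V_2|$, this is the stated bound. ∎
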